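\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{How Cheap Can a Certificate Be?\\Reviewer Selection with Graded Scores,\\below the Harmonic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A team that picks one of $K$ review procedures for a batch of reports can justify its pick by buying reviews and answer keys. Bui and Mai showed that, when every answer is either right or wrong, a greedy algorithm finds such a certificate in the completed record at no more than $H_{2(K-1)}=\ln K+O(1)$ times the minimum price $C^*$. We remove the restriction on scores and lower the factor. For arbitrary scores, prices and batch sizes, a deterministic polynomial-time algorithm achieves the factor $\ln(1+K/\Lambda)+O(1)$, where $\Lambda=\max\{\ln K,C^*/c_{\max}\}$ and $c_{\max}$ is the largest single price. This is always at most $\ln K-\ln\ln K+O(1)$, and its leading term shrinks when a certificate needs many purchases. For right-or-wrong scores we obtain a factor below $H_{2(K-1)}$ for every $K\ge2$. A second algorithm pays at most $C^*+3(K-1)c_{\max}$. The method also approximates covering integer programs with $m$ rows within $\ln m-\ln\ln m+O(1)$, where the bound of Chekuri and Quanrud gives $\ln m+\ln\ln m+O(1)$. Finally, under a hypothesis on the hardness of 3SAT, no efficient policy without hindsight comes within a polylogarithmic factor of the best policy, even when keys are independent and uniform.
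\end{abstract}

\section{Introduction}
Suppose that the correct figure in a report is 50. One reviewer returns 49.8 and another returns 12. Exact match gives both zero, although a team choosing between them would want to reward the first. It might also count an important report more heavily than a routine one. With such scores, one answer key may almost decide a comparison while another barely moves it. How cheaply can the team assemble enough evidence to defend its choice?

Bui and Mai \cite{buimai} call such evidence a \emph{certificate}: purchased reviews and keys that keep one procedure within a stated tolerance of every rival, whatever the unopened entries contain. Their main result, Theorem~4 of \cite{buimai}, constructs one from the completed record at no more than $H_{2(K-1)}$ times the minimum price, where $H_m=\sum_{a\le m}1/a$. They also prove that the factor $(1-\delta)\ln(K-1)$ is NP-hard. The upper bound relies on exact match, under which an item changes a comparison by zero, one or two units. Graded scores have no such unit, and on covering problems with rational coefficients the greedy ratio can be linear in the number of constraints \cite{dobson,cq}.

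Our main result covers every score and has a smaller factor (Section~\ref{sec:graded}). The factor is at most $\ln K-\ln\ln K+23$, so it falls below the harmonic bound by an amount that grows with $K$. It also adapts to the size of the certificate. With unit prices and a cheapest certificate of $K^{\beta}$ purchases, $0<\beta\le1$, it is $(1-\beta)\ln K+O(1)$ (Theorem~\ref{th:main}). Under exact match the additive constant can be made as negative as we wish (Theorem~\ref{th:exact}). For short menus, an additive guarantee that does not depend on the batch size is more useful (Proposition~\ref{prop:add}).

These algorithms read the completed record. Bui and Mai ask whether an auditor who knows only a probability model can have a comparable guarantee with categorical answers and several reviewers. For general independent items we give a conditional negative answer (Section~\ref{sec:hidden}).

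\section{Setting and terminology}\label{sec:setting}
The record is a table with a row for each item. Each row holds one answer per procedure and the verified key, and the team pays to open cells. We use the priced model of \cite[Section~4]{buimai} with the general scores of \cite[Section~2]{buimai}.

\paragraph{Model.}
There are $N$ items and $K\ge2$ procedures. On item $t$, procedure $i$ gives the answer $x_{ti}$, and the key is $y_t$. Answers and keys range over finite sets, and the input lists a rational score $s_t(x,y)\in[0,1]$ for each pair. \emph{Exact match} means $s_t(x,y)=\one\{x=y\}$; a malformed answer matches no key. Answers and keys are called \emph{fields}. Fields known at the start have price zero. The others have positive prices, which we scale to integers. Prices add, $c(B)$ denotes the price of a set $B$ of fields, and $c_{\max}$ is the largest price of one field.

A set of opened fields \emph{certifies} procedure $i$ if no assignment to the remaining fields lets another procedure exceed the total score of $i$ by more than a given tolerance $h\ge0$. On the completed record, let $C_i$ be the least price of a certificate for $i$, if there is one, and let $C^*=\min_iC_i$. Our algorithms treat every certifiable procedure in turn and keep the cheapest result. We therefore fix a certifiable $i$ with $C_i>0$ and call the other procedures \emph{rivals}.

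\paragraph{What a bundle proves.}
A \emph{bundle} is a set of fields on one item. Let $u_{tj}(B)$ be the largest value of $s_t(x_{tj},y_t)-s_t(x_{ti},y_t)$ that is compatible with the known fields and the recorded values in $B$. Put
\[
 w_{tj}(B)=u_{tj}(\varnothing)-u_{tj}(B),\qquad \Delta_j=\sum_t u_{tj}(\varnothing)-h .
\]
The maxima on different items can be attained together. Hence bundles $B_1,\dots,B_N$ certify $i$ exactly when
\begin{equation}\label{eq:cert}
 \sum_t w_{tj}(B_t)\ge\Delta_j\qquad\text{for every rival }j .
\end{equation}
We use only two properties of these functions. First, $w_{tj}$ is nondecreasing and $w_{tj}(\varnothing)=0$. Second, $w_{tj}(B)$ depends only on which of three fields lie in $B$: the \emph{shared} fields $y_t$ and $x_{ti}$, and the rival's answer $x_{tj}$.

\paragraph{Fractional purchases.}
Let $P$ range over the four subsets of an item's shared fields. A \emph{fractional purchase} is a vector $z$ with
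\begin{equation}\label{eq:frac}
 \sum_P z_{tP}=1,\qquad 0\le z_{tPj}\le z_{tP}\qquad\text{for all }t,P,j .
\end{equation}
We encode a bundle by setting $z_{tP}=1$ for its shared part $P$, setting $z_{tPj}=1$ for each rival answer it contains, and setting the item's other coordinates to zero. For $\theta\ge0$, let $B_{tP}(\theta)$ consist of $P$ if $z_{tP}>\theta$, together with every $x_{tj}$ for which $z_{tPj}>\theta$. These bundles shrink as $\theta$ grows. For a function $f$ on bundles with $f(\varnothing)=0$, write
\[
 \langle f,z_t\rangle=\sum_P\int_0^1 f\big(B_{tP}(\theta)\big)\,d\theta .
\]
This equals $f(B)$ when $z_t$ encodes $B$. If $f$ depends only on the three fields of rival $j$, it equals $\sum_P[(z_{tP}-z_{tPj})f(P)+z_{tPj}f(P\cup\{x_{tj}\})]$, which is linear in $z$. The price $c(z)=\sum_t\langle c,z_t\rangle$ is also linear.

\paragraph{A worked example.}
Suppose one rival has $\Delta_j=1$, and each of $n$ keys reduces its lead by $1-1/n$. A certificate needs two keys. Yet buying a fraction $1/(n-1)$ of every key meets the demand, and it also satisfies the usual knapsack-cover inequalities \cite{carr}. Now multiply these fractions by $\alpha$ and open keys independently with the resulting probabilities. For large $n$, fewer than two keys are opened with probability about $(1+\alpha)e^{-\alpha}$. Pushing this below $1/K$ requires $\alpha\approx\ln K+\ln\ln K$. To do better, we need a relaxation that sees the need for a second purchase.

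\section{Certificates when scores are graded}\label{sec:graded}
An evaluator with the completed record meets two difficulties. Fields on the same item complement one another, and the evidence from different items can differ by many orders of magnitude. Neither prevents a factor below the harmonic bound.

\begin{theorem}[Arbitrary scores]\label{th:main}
For any scores, prices, tolerance and batch size, a deterministic polynomial-time algorithm that reads the completed record finds a certificate of price at most
\[
 \min\Big\{\ln K-\ln\ln K+23,\ \ \ln\Big(1+\frac{Kc_{\max}}{C^*}\Big)+27\Big\}\,C^* .
\]
\end{theorem}

\begin{theorem}[Exact match]\label{th:exact}
Under exact match, for every fixed $b\ge0$, a deterministic polynomial-time algorithm that reads the completed record finds a certificate of price at most $\max\{1,\ \ln K-\ln\ln K-b\}\,C^*$. For $b\ge1$ this factor is smaller than $H_{2(K-1)}$ for every $K\ge2$.
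\end{theorem}

Appendix~\ref{app:proof} proves both theorems. We add inequalities stating that a certificate which avoids the strongest evidence must supply a remainder from other items. After the fractional purchase is scaled by $\alpha$ and rounded, a rival remains unsettled with probability $O(e^{-\alpha})$, and one more bundle almost always settles it. The rounding draws one bundle from each of a sequence of price strata. Expensive bundles occupy few strata, so a rival that is expensive to repair is less likely to be missed. This lowers the expected repair price by a further factor of order $\alpha$ and produces the term $-\ln\ln K$.

Unless P equals NP, the coefficient of $\ln(1+Kc_{\max}/C^*)$ cannot be lowered, even for unit prices and $C^*\ge K^{1-\varepsilon}$. Apply the cost-preserving reduction of \cite[Appendix~A]{buimai} to $M$ disjoint copies of a set-cover instance with $\nu$ elements, where $M$ is a large fixed power of $\nu$. Then $K=M\nu+1$ and $C^*\ge M$. A coefficient $1-\delta$ would approximate the best-covered copy within $(1-\delta)\ln\nu+O(1)$, which is NP-hard \cite{ds}.

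With few procedures and many items, the excess price is the more informative quantity.

\begin{proposition}[An additive guarantee]\label{prop:add}
For arbitrary scores, a certificate of price at most $C^*+3(K-1)c_{\max}$ can be found from the completed record in polynomial time.
\end{proposition}
\begin{proof}
Take a vertex $z$ that minimizes $c(z)$ subject to \eqref{eq:frac} and the $K-1$ inequalities $\sum_t\langle w_{tj},z_t\rangle\ge\Delta_j$. Then $c(z)\le C_i$. Every $z_t$ satisfying \eqref{eq:frac} is the average of the encodings of $B_{tP}(\theta)$ over $P$ and $\theta\in[0,z_{tP})$. Thus \eqref{eq:frac} is a product of polytopes whose vertices encode bundles. The point $z$ lies in a face of this product of dimension at most $K-1$, so at most $K-1$ items are fractional. Buy both shared fields on those items, for at most $2(K-1)c_{\max}$, and buy the encoded shared fields elsewhere.

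Each rival $j$ now has a separate problem with one covering constraint in the fields $x_{tj}$. By monotonicity, the amounts $\sum_Pz_{tPj}$ solve it fractionally. A cheapest fractional solution can be chosen with at most one fractional coordinate. Rounding that coordinate up costs at most $c_{\max}$ per rival.
\end{proof}

With four procedures and unit prices, as in one replay of \cite{buimai}, the excess is at most nine purchases on a batch of any size. Theorem~\ref{th:main} also has a consequence outside auditing.

\begin{corollary}[Covering integer programs]\label{cor:cip}
A feasible program $\min\{c^{\top}x: Ax\ge b,\ 0\le x\le d,\ x\text{ integer}\}$ with nonnegative rational data and $m\ge2$ rows can be approximated within $\ln m-\ln\ln m+23$ in deterministic polynomial time.
\end{corollary}
\begin{proof}
Split each variable into binary variables representing $1,2,4,\dots$ copies and a remainder. Treat each resulting column $t$ as an item whose key has that column's cost, and set $w_{tj}(B)=A_{jt}\one\{y_t\in B\}$ and $\Delta_j=b_j$. The proof of Theorem~\ref{th:main} uses only \eqref{eq:cert}, the two properties stated after it, and the fact that there are at most $K$ rivals. Apply it with $K=m$.
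\end{proof}

\section{Certificates when the record is hidden}\label{sec:hidden}
An auditor who buys fields one at a time sees a value only after paying for it. A policy is \emph{valid} if it stops only when it holds a certificate. No valid policy can compete with $C^*$ in general \cite[Theorem~5]{buimai}, so the fair benchmark is the valid policy of least expected price under a known law. We show that an efficient auditor cannot compete with this benchmark either.

We assume that, for every $\eta>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\eta}})$. This is the randomized form of the \emph{Almost-Exponential Time Hypothesis} of Manurangsi \cite{manurangsi}. Theorem~1 of that paper derives the following from the hypothesis. For every fixed $\varepsilon\in(0,1)$, no polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, distinguishes a graph with a $k$-clique from one in which every $k$ vertices span at most $2^{-(\log_2n)^{1-\varepsilon}}\binom k2$ edges. Its proof is a deterministic reduction from 3SAT, so the randomized hypothesis excludes randomized algorithms.

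\begin{theorem}[Searching well is hard]\label{th:search}
Under this hypothesis, for every fixed $\varepsilon\in(0,1)$, no valid polynomial-time policy has expected price within a factor $2^{(\log_2K)^{1-\varepsilon}}$ of the best valid policy on all instances. This holds under exact match with $h=0$, unit prices, all answers available, and independent uniform keys.
\end{theorem}
\begin{proof}
Take an instance of the graph problem with $n$ large and density threshold $\delta=2^{-(\log_2n)^{1-\varepsilon/2}}$. We may assume $\binom k2\ge1/\delta$, since otherwise a sparse graph has no edges and is easy to recognize. Let $R=\lfloor\binom k2/(3\ln n)\rfloor$, so that $R\ge k^2/(7\ln n)\ge2$. Add $n^2$ disjoint edges on new vertices. Make each vertex an item with a uniform key in $\{1,\dots,R\}$. For each edge and each value $a\le R$, create a procedure that answers $a$ on the two endpoints and gives malformed answers elsewhere. Then $N\le3n^2$ and $K\le n^5$. No procedure scores more than two, so an edge with equal opened keys is a certificate.

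Suppose there is a $k$-clique. One valid policy opens its keys, and opens all the others only if those keys are distinct. That event has probability at most $\exp(-\binom k2/R)\le n^{-3}$. The best expected price is therefore at most $2k$.

Now suppose the graph is sparse, and let $q=\lceil k\delta^{-1/3}\rceil<n^2-1$. By averaging over $k$-subsets, any $q$ items span at most $\delta q^2+q$ edges, where the second term counts added edges. A newly opened key equals each previously opened neighbour's key with conditional probability $1/R$. The probability that any given policy finds an edge with equal keys within $q$ purchases is thus at most
\[
 (\delta q^2+q)/R=O\big((\delta^{1/3}+\delta^{-1/3}/k)\ln n\big)=O(\delta^{1/6}\ln n)=o(1).
\]
Without such an edge the policy cannot stop. Indeed, a proposed procedure has at most one verified correct answer, and some added edge other than its own is untouched. In some completion the proposed procedure scores at most one while a rival on that edge scores two.

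So in the sparse case every valid policy exceeds $q$ purchases with probability $1-o(1)$. The factor in the theorem is $o(\delta^{-1/3})$. In the clique case, Markov's inequality shows that a policy achieving it stops within $q$ purchases with probability $1-o(1)$. Simulating the policy on random keys would distinguish the two cases.
\end{proof}

\section{Related work}
The audit problem comes from work on model selection, and the tools come from covering and rounding.

\paragraph{Certificates on a fixed batch.}
Kuboyama \cite{kuboyama} studies how many labels certify a choice among recorded predictions. The model with priced reviews, the reductions $w_{tj}$, and the observation that only two fields are shared among comparisons are due to Bui and Mai \cite{buimai}. Their factor comes from Wolsey's analysis of submodular cover \cite{wolsey}. Megow and Schl\"oter \cite{ms} treat a related selection problem as covering, and Ghuge, Gupta and Nagarajan \cite{ggn} evaluate several halfspaces with stochastic tests. In those two works each query makes its own additive contribution to a score.

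\paragraph{Lower-order terms in covering.}
Slav\'ik \cite{slavik} proved the ratio $\ln m-\ln\ln m+\Theta(1)$ for greedy unweighted set cover. Our price strata adapt the tradeoff behind that result, in which a small optimum makes each step more effective. Srinivasan \cite{srin} gave rounding bounds that improve as the fractional optimum grows. For covering integer programs with multiplicity bounds and at most $\Delta_0$ nonzeros per column, Kolliopoulos and Young \cite{ky} obtained $O(\log\Delta_0)$, Chen, Harris and Srinivasan \cite{chs} obtained leading coefficient one, and Chekuri and Quanrud \cite{cq} obtained $\ln\Delta_0+\ln\ln\Delta_0+O(1)$. Corollary~\ref{cor:cip} improves these bounds as functions of $m$; they remain better for very sparse columns.

\paragraph{Borrowed techniques.}
Writing inequalities for a residual demand, and checking them only for the purchases that the rounding makes for certain, follows Carr et al.\ \cite{carr}. Our inequalities are related to the pitch-two inequalities for minimum knapsack \cite{pitch}. Rounding followed by repair is the approach of \cite{cq}, and the deterministic version uses Raghavan's pessimistic estimators \cite{raghavan}. Proposition~\ref{prop:add} applies the standard count of fractional coordinates at a vertex.

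\section{Scope and implications}
A team should read Theorems~\ref{th:main} and~\ref{th:exact} as statements about what polynomial time permits. We have not optimized the constants or run experiments. The first bound of Theorem~\ref{th:main} is numerically smaller than $H_{2(K-1)}$ only for very large menus, and the running time in Theorem~\ref{th:exact} has a very large exponent. Proposition~\ref{prop:add} needs one small linear program per procedure and is the natural choice for short menus.

We do not prove that the second term $-\ln\ln K$ is optimal. Theorem~\ref{th:search} is conditional, and its construction uses large answer sets and the convention of \cite{buimai} that any tied procedure may be certified. It does not exclude good policies for narrower population models.

\section{Conclusion}
A logarithmic guarantee for the cheapest certificate does not require answers to be simply right or wrong. For every score the factor is at most $\ln K-\ln\ln K+O(1)$, and it tends to one when the certificate costs much more than $K$ single fields. Under the stated hypothesis, no comparable guarantee is possible for an efficient auditor who must search, even against the best search policy.

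\appendix
\section{Proofs of Theorems~\ref{th:main} and~\ref{th:exact}}\label{app:proof}
We first strengthen the relaxation, then describe the rounding, and then identify the ways in which a rival can remain unsettled. Each bound follows from a choice of scale and a rule for repairs. Throughout, the scale $\alpha\ge2$ is an even integer.

\subsection{Inequalities for a second purchase}
Let $F=(F_t)$ be any family of bundles, one per item, regarded as already bought. Define the remaining demands and gains by
\[
 D_j=\Delta_j-\sum_tw_{tj}(F_t),\qquad v_{tj}(B)=w_{tj}(F_t\cup B)-w_{tj}(F_t)\ge0 .
\]
For a rival with $D_j>0$ and a threshold $0\le a<D_j$, put
\[
 \psi_{ja}(v)=\begin{cases}1&\text{if }v>a,\\ \min\{1/2,\ v/(D_j-a)\}&\text{if }0\le v\le a.\end{cases}
\]

\begin{lemma}\label{lem:cut}
For all such $F$, $j$ and $a$, the encoding $z$ of every certificate for $i$ satisfies
\begin{equation}\label{eq:cut}
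 \sum_t\langle\psi_{ja}\circ v_{tj},\,z_t\rangle\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
Adding $F$ to a certificate $(B_t)$ preserves \eqref{eq:cert}, so the gains $v_t=v_{tj}(B_t)$ sum to at least $D_j$. We must show $\sum_t\psi_{ja}(v_t)\ge1$. This is clear if some gain exceeds $a$ or if two terms equal $1/2$. Otherwise discard a largest gain. The others sum to at least $D_j-a$, and each contributes $v_t/(D_j-a)$.
\end{proof}

For a fractional purchase $z$, define $F(z)$ by $F_t=\bigcup_PB_{tP}(1/\alpha)$.

\begin{lemma}\label{lem:lp}
In polynomial time we can find an integer $C$ with $1\le C\le C_i$ and a fractional purchase $z$ with $c(z)\le C$ that satisfies \eqref{eq:cut} for $F=F(z)$ and all $j$ and $a$.
\end{lemma}
\begin{proof}
For fixed $F$ and $j$, the functions $v_{tj}$ take at most $8N$ values, including zero. Lowering $a$ to the largest of these values that does not exceed it cannot increase $\psi_{ja}$ on any of them. So only these thresholds are needed. The inequalities for one $F$ can then be checked in polynomial time, and all have polynomial encoding length.

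Given a separation oracle for a rational polytope with inequalities of polynomial encoding length, the ellipsoid method finds a point in it or reports that it is empty, in polynomial time \cite[Theorem~6.4.1]{gls}. For an integer $C$, apply it to the polytope defined by \eqref{eq:frac}, $c(z)\le C$ and \eqref{eq:cut} for all $F$. At a queried point $z$, check the first two conditions and then \eqref{eq:cut} for $F(z)$. Return a violated inequality if there is one, and otherwise stop with success. Every returned inequality is valid for the polytope. If $C\ge C_i$, the polytope is nonempty by Lemma~\ref{lem:cut}, so the run succeeds. Binary search between $1$ and the price of all fields finds a successful $C$ such that either $C=1$ or the run for $C-1$ fails. In both cases $C\le C_i$.
\end{proof}

\subsection{Drawing one bundle from each price stratum}
Fix $C$, $z$ and $F=F(z)$ from Lemma~\ref{lem:lp}, and buy $F$. From now on we ignore rivals with $D_j\le0$. An \emph{option} is a triple $\xi=(t,P,\theta)$ with $\theta\in[0,1)$. Its bundle is $B(\xi)=B_{tP}(\theta/\alpha)\setminus F_t$, its price is $c(\xi)=c(B(\xi))$, and its gain against $j$ is $v_j(\xi)=v_{tj}(B(\xi))$. Give the set $\Omega$ of options the length measure $\mu$. The set $\Omega_t$ of options on item $t$ has measure four.

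The bundle $B_{tP}(1/\alpha)$ lies in both $F_t$ and $B_{tP}(\theta/\alpha)$. Hence $c(\xi)\le c(B_{tP}(\theta/\alpha))-c(B_{tP}(1/\alpha))$. Integrating, and using $c(F_t)\le\sum_Pc(B_{tP}(1/\alpha))$, gives
\begin{equation}\label{eq:price}
 c(F)+\int c\,d\mu\le\alpha C .
\end{equation}
Bundles $B_{tP}(\theta)$ with $\theta\ge1/\alpha$ lie in $F_t$ and have no gain. Rescaling \eqref{eq:cut} therefore gives
\begin{equation}\label{eq:mass}
 \int\psi_{ja}(v_j)\,d\mu\ge\alpha\qquad(0\le a<D_j).
\end{equation}
Every set of options used below is a union of polynomially many half-open rational intervals, and every function on options is a rational step function with polynomially many steps.

Order the options by nonincreasing price and cut them into consecutive \emph{strata} $\Pi_1,\dots,\Pi_{4N}$ of measure one. A \emph{sample} $S$ consists of one option from each stratum except the first. An option in $\Pi_\ell$ costs at most $\int_{\Pi_{\ell-1}}c\,d\mu$. By \eqref{eq:price}, buying $F$ and any sample costs at most $\alpha C$.

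For a finite set $T$ of options and a function $g\ge0$, let
\[
 Z_T(g)=\sum_t\max_{\xi\in T\cap\Omega_t}g(\xi),
\]
where an empty maximum is zero. Say that $T$ \emph{settles} $j$ if $Z_T(v_j)\ge D_j$. In that case, by monotonicity, buying $F$ and the bundles of $T$ satisfies \eqref{eq:cert} for $j$.

For $A\subseteq\Omega$ and a function $g:\Omega\to[0,1/2]$ that vanishes on $A$, define
\begin{gather*}
 X(A,g)=\one\{S\cap A=\varnothing\}\,e^{-8Z_S(g)},\qquad \gamma(A)=\tfrac12\sum_{\ell=1}^{4N}\mu(A\cap\Pi_\ell)^2,\\
 \overline X(A,g)=\exp\Big(2-\mu(A)-\gamma(A)-\tfrac32\int g\,d\mu\Big).
\end{gather*}
A \emph{penalty} $X$ is a nonnegative combination of polynomially many terms $X(A,g)$. Its \emph{bound} $\overline X$ is the same combination of the numbers $\overline X(A,g)$.

\begin{lemma}\label{lem:sample}
Given a penalty $X$, a sample with $X\le\overline X$ can be found in deterministic polynomial time.
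\end{lemma}
\begin{proof}
Consider first one term $X(A,g)$. Let $\tau_1,\dots,\tau_N$ be independent exponential variables of rate eight, and let $\Gamma=\bigcup_t\{\xi\in\Omega_t:g(\xi)>\tau_t\}$. This set is disjoint from $A$. For a fixed sample, $X(A,g)$ is the probability over $\tau$ that $S$ misses $A\cup\Gamma$.

For $0\le\beta\le1/2$,
\[
 \E\,e^{-4\cdot\one\{\beta>\tau_t\}}=e^{-4}+(1-e^{-4})e^{-8\beta}\le e^{-6\beta}.
\]
Indeed, the middle expression multiplied by $e^{6\beta}$ is convex, equals one at $\beta=0$, and is at most $2/e$ at $\beta=1/2$. H\"older's inequality with the probability measure $\mu/4$ on $\Omega_t$ now gives
\[
 \E\,e^{-\mu(\Gamma\cap\Omega_t)}\le\exp\Big(\tfrac14\int_{\Omega_t}\ln\E\,e^{-4\cdot\one\{g(\xi)>\tau_t\}}\,d\mu(\xi)\Big)\le\exp\Big(-\tfrac32\int_{\Omega_t}g\,d\mu\Big).
\]
By independence, $\E\,e^{-\mu(\Gamma)}\le\exp(-\frac32\int g\,d\mu)$.

Let $S_k$ hold the options chosen from $\Pi_2,\dots,\Pi_k$, with $S_1=\varnothing$, and put
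\[
 \Phi_k=\E\Big[\one\{S_k\cap(A\cup\Gamma)=\varnothing\}\prod_{\ell>k}\exp\Big(-\mu\big((A\cup\Gamma)\cap\Pi_\ell\big)-\tfrac12\mu(A\cap\Pi_\ell)^2\Big)\Big].
\]
Then $\Phi_{4N}=X(A,g)$. The factor omitted for $\ell=1$ is at least $e^{-3/2}$, so $\Phi_1\le e^{-1/2}\,\overline X(A,g)$. A uniform option from $\Pi_k$ misses $A\cup\Gamma$ with probability $1-p$, where $p=\mu((A\cup\Gamma)\cap\Pi_k)\ge\mu(A\cap\Pi_k)$. Since $1-p\le e^{-p-p^2/2}$, the average of $\Phi_k$ over this option is at most $\Phi_{k-1}$.

For a general penalty, take the corresponding combination of potentials, and at each step choose an option that minimizes it. Only polynomially many options behave differently. Apart from a factor that does not involve $\tau$, each potential is a product over items of expectations of step functions of $\tau_t$. It can therefore be evaluated to relative error $1/(100N)$ in polynomial time. These errors lose a factor of less than $e^{1/2}$ over all $4N-1$ steps.
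\end{proof}

\subsection{How a rival can remain unsettled}
We classify a failure by the rank of the strongest option in the sample. If that option ranks in the first $\alpha/2$ units of measure, inequality \eqref{eq:mass} leaves so much other evidence that failure is very unlikely.

\begin{lemma}\label{lem:rival}
For each rival $j$ we can compute an option $\xi_j$ and penalties $X_j^-$ and $X_j^+$ such that, for every sample $S$:
\begin{enumerate}
\item if $S$ does not settle $j$, then $X_j^-\ge1$ or $X_j^+\ge1$;
\item if $S\cup\{\xi_j\}$ does not settle $j$, then $X_j^-\ge1$.
\end{enumerate}
Their bounds satisfy
\[
 \overline{X_j^-}+\overline{X_j^+}\le e^{16-\alpha},\qquad \overline{X_j^-}\le e^{16-5\alpha/4},\qquad c(\xi_j)\,\overline{X_j^+}\le e^{18-\alpha}\,C/\alpha .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mass}, $\mu(\Omega)\ge\alpha$. Order the options by nonincreasing $v_j$. For $r=0,\dots,\alpha$, let $A_r$ be the initial segment of measure $r$. For $r\ge1$, let $a_r$ be the least gain in $A_r$. Let $\xi_j$ be a cheapest option in $A_{\alpha/2}$.

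If $a_r\ge D_j$, set $X_r=0$. Otherwise let $g_r$ be zero on $A_r$ and $\min\{1/2,\ v_j/(D_j-a_r)\}$ elsewhere, and set $X_r=e^{12}X(A_{r-1},g_r)$. Outside $A_r$ we have $v_j\le a_r$, so $g_r=\psi_{ja_r}(v_j)$ there. Since $\psi_{ja_r}\le1$, inequality \eqref{eq:mass} gives $\int g_r\,d\mu\ge\alpha-r$. Finally, put
\[
 X_{\alpha+1}=X(A_\alpha,0),\qquad X_j^-=\sum_{r=1}^{\alpha/2}X_r,\qquad X_j^+=\sum_{r=\alpha/2+1}^{\alpha+1}X_r .
\]

Suppose $T\supseteq S$ does not settle $j$. If $T$ misses $A_\alpha$, then $X_{\alpha+1}=1$. Otherwise let $r$ be least such that $T$ meets $A_r$. One item contributes at least $a_r$ to $Z_T(v_j)$. Hence $a_r<D_j$, and the other items together contribute less than $D_j-a_r$. It follows that $Z_S(g_r)\le Z_T(g_r)<\frac12+1$. As $S$ misses $A_{r-1}$, we get $X_r\ge1$. Taking $T=S$ proves the first assertion. Taking $T=S\cup\{\xi_j\}$ forces $r\le\alpha/2$ and proves the second.

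For the bounds, the definition of $\overline X$ gives
\[
 \overline{X_r}\le\exp\Big(15-\alpha-\frac{\alpha-r}{2}-\gamma(A_{r-1})\Big)\quad(r\le\alpha),\qquad
 \overline{X_{\alpha+1}}=e^{2-\alpha-\gamma(A_\alpha)} .
\]
Since $(1-e^{-1/2})^{-1}+e^{-13}<e$, summing yields the first two bounds. Since $\gamma$ is monotone, it also yields $\overline{X_j^+}\le e^{16-\alpha-\gamma(A_{\alpha/2})}$.

Let $p=c(\xi_j)$. The third bound is trivial if $p=0$, so assume $p>0$. The options of price at least $p$ include $A_{\alpha/2}$, and by \eqref{eq:price} they have measure at most $\alpha C/p$. In particular $\alpha C/p\ge1$. These options come first in the price order, so they meet at most $\lceil\alpha C/p\rceil\le2\alpha C/p$ strata. By the Cauchy--Schwarz inequality,
\[
 \gamma(A_{\alpha/2})\ge\frac12\cdot\frac{(\alpha/2)^2}{2\alpha C/p}=\frac{\alpha p}{16C}.
\]
Finally, $p\,e^{-\alpha p/(16C)}\le16C/(e\alpha)\le e^2C/\alpha$.
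\end{proof}

\subsection{Choosing the scale and paying for repairs}
It suffices to analyse the run for a procedure $i$ with $C_i=C^*$, so that $C\le C^*$. The algorithm of Theorem~\ref{th:main} carries out both of the next two constructions and keeps the cheapest certificate.

\paragraph{The first bound of Theorem~\ref{th:main}.}
Let $\alpha$ be the least even integer that is at least $\ln K-\ln\ln K+20$. Then $\alpha\ge22$ and $\ln K\le2\alpha$, so $Ke^{-\alpha}\le2\alpha e^{-20}$. Apply Lemma~\ref{lem:sample} to the penalty $\sum_j(CX_j^-+c(\xi_j)X_j^+)$. By Lemma~\ref{lem:rival}, its value on the resulting sample is at most
\[
 Ke^{-\alpha}\big(e^{16-\alpha/4}+e^{18}/\alpha\big)C\le\big(2\alpha e^{-4-\alpha/4}+2e^{-2}\big)C<C .
\]
Thus $X_j^-<1$ for every $j$. Each rival not settled by $S$ therefore has $X_j^+\ge1$ and is settled by adding $\xi_j$. These additions cost at most $\sum_jc(\xi_j)X_j^+<C$. The certificate costs at most $(\alpha+1)C\le(\ln K-\ln\ln K+23)\,C^*$.

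\paragraph{The second bound of Theorem~\ref{th:main}.}
If $c_{\max}>C^*$, the first bound is the smaller one, so assume $c_{\max}\le C^*$. The algorithm tries every even $\alpha$ between $24$ and $\ln(1+K)+26$. We analyse the least one that is at least $\ln(1+Kc_{\max}/C^*)+24$.

Fix a rival $j$ and put $g=\min\{1,v_j/D_j\}$. For $a=D_j/2$ we have $\psi_{ja}(v_j)\le2g$, so $\int g\,d\mu\ge\alpha/2$. Let $\hat g_t$ be the maximum of $g$ on $\Omega_t$, and order the items by nonincreasing $\hat g_t$. Let $Q_j$ be the least $q\ge0$ such that $S$, together with an option of largest gain from each of the first $q$ items, settles $j$. It exists because $\sum_t\hat g_t\ge\alpha/8\ge1$. Buying the three fields of rival $j$ on an item gains at least as much as any option there. Hence $j$ can be repaired for at most $3c_{\max}Q_j$.

Let $12\le q\le N$. If the first $q$ values $\hat g_t$ sum to at least one, then $Q_j\le q$ for every sample. Otherwise $g\le1/q$ on the later items, and its integral over them is at least $\alpha/2-4$. In this case let $g^{(q)}$ equal $qg/2$ on the later items and zero on the first $q$. If $Q_j>q$, then $Z_S(g^{(q)})<q/2$. So $\one\{Q_j>q\}$ is at most the penalty $e^{4q}X(\varnothing,g^{(q)})$, whose bound is at most
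\[
 \exp\big(2-q(3\alpha/8-7)\big)\le e^{2-q\alpha/12},
\]
because $\alpha\ge24$. These bounds sum to at most $e^{3-\alpha}$ over $q\ge12$. By Lemma~\ref{lem:rival},
\[
 Q_j\le12(X_j^-+X_j^+)+\sum_{q\ge12}\one\{Q_j>q\},
\]
so $Q_j$ is at most a penalty whose bound is at most $13e^{16-\alpha}$. Apply Lemma~\ref{lem:sample} to the sum of these penalties over all rivals. The repairs then cost at most $39Kc_{\max}e^{16-\alpha}\le C^*$. The certificate costs at most $(\alpha+1)C^*\le(\ln(1+Kc_{\max}/C^*)+27)\,C^*$. \qed

\paragraph{Theorem~\ref{th:exact}.}
Under exact match the tolerance may be rounded down to an integer, and every $w_{tj}$ takes values in $\{0,1,2\}$. Let $\alpha$ be the largest even integer that is at most $\ln K-\ln\ln K-b-1$. For all $K$ above a constant depending on $b$, we have $\alpha\ge2$ and $Ke^{16-5\alpha/4}<1/2$. For smaller $K$, use the dynamic program of \cite[Theorem~4]{buimai}, which finds a cheapest certificate in polynomial time when $K$ is fixed.

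Otherwise put $\sigma=2Ke^{16-\alpha}\le2e^{19+b}\ln K$, and apply Lemma~\ref{lem:sample} to $\sum_j(X_j^-+X_j^+/\sigma)$. The bound of this penalty is less than one. Thus every $X_j^-$ is less than one, and fewer than $\sigma$ rivals are unsettled. One more option would settle any one of them, so each has a remaining demand of at most two.

We meet these demands optimally. Process the items in order, and store the least additional price for each vector of additional reductions against the unsettled rivals, with each coordinate capped at two. There are at most $3^\sigma$ vectors. Each item has at most $2^{\sigma+2}$ relevant bundles, formed from its shared fields and those rivals' answers. Since $\sigma=O(\ln K)$ for fixed $b$, this takes polynomial time. Adding a cheapest certificate for $i$ is one way to meet the demands, so the additional price is at most $C^*$. The total is at most $(\alpha+1)C^*\le(\ln K-\ln\ln K-b)\,C^*$.

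For the last claim of the theorem, note that $H_{2(K-1)}>\max\{1,\ln K\}$ and $\ln\ln K+1>0$ for all $K\ge2$. \qed

\end{document}
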